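# A Message-Free Scheduler with Near-Optimal Mean Delay for Crosspoint-Buffered Switches under Bernoulli Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under uniform Bernoulli traffic of load $\rho\ge 1/2$, an output-queued switch has mean delay of order $1/(1-\rho)$, and no switch does better. We show that a distributed scheduler attains this order, up to a logarithmic factor, in a crosspoint-buffered switch with one cell per crosspoint and no speedup. For every switch size and every i.i.d. Bernoulli traffic matrix of load $\rho<1$, its long-run mean delay is at most $C\log^2(2/(1-\rho))/(1-\rho)$, where $C$ is an absolute constant. The ports share a clock and random bits. They are told neither the rates nor the load, and they use no control messages, header fields or dummy cells. All coordination is carried by the times at which ordinary cells enter and leave the crosspoint buffers.

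## I. Introduction

The output-queued switch is the benchmark for delay. With $N$ ports and uniform Bernoulli traffic of load $\rho$, its mean delay is

$$\frac{N-1}{N}\cdot\frac{\rho}{2(1-\rho)} \tag{1}$$

slots [1]. This is a lower bound for every switch whose outputs send one cell per slot. Output queueing, however, needs memories that run $N$ times faster than the lines. The crosspoint-buffered switch aims at similar performance with line-rate memories and a separate scheduler at each port.

Strong guarantees for this architecture are known with a speedup of two [2], [3]. Without speedup, simple local rules are stable for restricted traffic [4], and backpressure approaches full throughput as the buffers grow [5]. Two cells per crosspoint suffice when the ports agree on rates or frames [6], [7]. Ye, Shen and Panwar [8] observed that ports can signal to each other through the buffers themselves. Their algorithm, DISQUO, uses one cell per crosspoint, and their stability proof for Bernoulli traffic uses one global quantity, the largest queue length. In their simulations the delay is close to that of output queueing and barely depends on $N$. They do not prove a delay bound.

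A bound of the order of (1) has been hard to obtain even with central control. For the bufferless crossbar it is a conjecture of Shah, Tsitsiklis and Zhong [9]. Batching gives mean delay $O(\log N/(1-\rho)^2)$ [10]. The optimal order is attained when $1/(1-\rho)$ exceeds a suitable power of $N$ [11], [12]. For uniform traffic, Xu and Zhong [13] obtained $O((1-\rho)^{-4/3}\log(N/(1-\rho)))$. Ameen and Wang [14] recently replaced $4/3$ by any fixed exponent above one.

We give a distributed scheduler, TACIT, for the switch of [8]. For every $N$ and every admissible i.i.d. Bernoulli traffic matrix, its long-run mean delay is

$$O\!\left(\frac{\log^2(2/(1-\rho))}{1-\rho}\right).$$

The bound has no dependence on $N$, and by (1) its exponent of $1/(1-\rho)$ cannot be improved. As in [8], the ports share a clock and a source of randomness. We take the idea of implicit signalling from [8], and the encoding of bits in timing goes back at least to [15].

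The difficulty is that a crosspoint which absorbs its own traffic fluctuations holds about $1/(1-\rho)$ cells. We can afford this once per port, but not once per crosspoint. TACIT therefore lets each port add up the fluctuations of its crosspoints and spread the sum back over them. What leaks to the ports on the other side is small enough to fit in their spare capacity. The required numbers travel as one bit per cell in each direction, and this signalling uses no additional slots.

Section II collects the tools. Section III presents the scheduler for approximately known rates, and Section IV bounds its delay. Section V removes the knowledge of the rates and proves the main result, Theorem 2. Section VI concludes.

## II. Preliminaries

Constants hidden by $O(\cdot)$ are absolute. We write $x^+=\max(x,0)$.

### A. Concentration

**Lemma 1** (Bernstein's inequality). Let $L\ge1$. A sum of independent centered variables, each at most $b$ in absolute value and with total variance at most $V$, is $O(\sqrt{VL}+bL)$ in absolute value with probability at least $1-2^{-20L}$.

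We also use *negative association* [16]. Consider indicators that form independent groups, with at most one indicator equal to 1 in each group. If $f_1,\dots,f_n$ are nonnegative increasing functions of disjoint sets of these indicators, then $E\prod f_l\le\prod Ef_l$.

### B. Random Walks

**Lemma 2** (cf. [17]). Let $\zeta,\zeta_1,\zeta_2,\dots$ be i.i.d. and bounded, with $E\zeta<0$. Let $Y=\sup_{n\ge0}\sum_{l\le n}\zeta_l$. Then $EY\le \operatorname{Var}\zeta/(2|E\zeta|)$. If $\zeta$ is an integer and $\zeta\ge-1$, then $EY=E[\zeta(\zeta+1)]/(2|E\zeta|)$.

*Proof.* $Y$ has finite moments and the same law as $(Y+\zeta)^+=Y+\zeta+I$, where $I=(-Y-\zeta)^+$. Comparing first and second moments gives $EI=|E\zeta|$ and $2|E\zeta|\,EY=E\zeta^2-EI^2$. In general $EI^2\ge(EI)^2$. In the integer case $I^2=I$. ∎

### C. Timetables and Deadlines

**Lemma 3.** Let a bipartite multigraph have degrees at most $F=2^L$, with $L\geq 1$. There is a periodic sequence of matchings in which a pair joined by $n$ edges is matched at least $nh/F-2L$ times in any $h$ consecutive slots.

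*Proof.* We use Euler splitting [18]. Divide the parallel edges of each pair equally into two halves, leaving at most one edge per pair. Assign the leftover edges alternately along trails, so that the two halves differ in degree by at most one at every vertex. Both halves have degrees at most $F/2$. Recursing gives $F$ matchings, which we repeat.

In an aligned dyadic block of slots, each pair receives its proportional share, rounded up or down. Any interval consists of whole periods and at most $2L$ such blocks. ∎

A *job* needs one usable slot inside a given interval, called its *window*. Earliest-deadline-first completes all jobs if every interval contains at least as many usable slots as windows [19]. This condition passes to any subset of the jobs.

## III. TACIT: A Message-Free Algorithm for a Crosspoint-Buffered Switch

### A. The Switch

Each crosspoint $e=(i,j)$ has a virtual output queue (VOQ) at input $i$ and a buffer for one cell. A slot has three phases:

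1. Cells arrive.
2. Each input may write one cell into an empty buffer of its row.
3. Each output may read one cell from its column.

In each slot, input $i$ receives at most one cell, and it receives a cell for output $j$ with probability $\lambda_{ij}$. Arrivals are independent across inputs and slots. The *load* $\rho$ is the largest row or column sum of $\lambda$. We assume $\rho<1$ and $\Lambda=\sum_e\lambda_e>0$. The switch starts empty.

Let $Q_e(t)$ count the cells of $e$ in the VOQ and the buffer at the end of slot $t$. In accordance with Little's law, the *mean delay* is

$$\bar d=\limsup_{n\to\infty}\frac1{\Lambda n}\sum_{t=1}^n\sum_e EQ_e(t).$$

**Definition 1.** A scheduler is *message-free* if each input observes only its own arrivals and which buffers of its row are full, and each output observes only which buffers of its column are full. Ports know $N$, their own index and the slot number, and they share random bits that are independent of the traffic. Only cells that have actually arrived may be written.

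### B. Plans and the Timetable

Fix $c=10^{-6}$, a sufficiently large integer $C_0$, and then a sufficiently small $\delta_0>0$. All three are absolute constants.

**Definition 2.** A *plan* is a pair $(\delta,\mu)$. Here $\delta\le\delta_0$ is a power of $1/2$, and $\mu$ is a nonnegative rational matrix with row and column sums at most $1-7\delta$. The plan *fits* $\lambda$ if $|\lambda_e-\mu_e|\le\delta^{12}\mu_e$ for all $e$.

Until Section V, all ports hold the same fitting plan. Crosspoints with $\mu_e=0$ are ignored. Put $M=\sum_e\mu_e$ and

$$F=\delta^{-12},\qquad L=\log_2F,\qquad P=\delta^{-5},\qquad k=C_0L .$$

Let $S$ and $T$ be the least powers of two with $S\ge C_0L/\delta$ and $T\ge C_0L/\delta^2$. Let $D=C_0LS$, and note that $D\le T$.

A port is *busy* if its load under $\mu$ is at least $1/100$, and *quiet* otherwise. There are at most $200M$ busy ports. We sort the crosspoints into three kinds.

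- A crosspoint is *light* if $\mu_e\le c/S$. Each port has at most $S/c$ other crosspoints.
- A crosspoint with $\mu_e>1/k$ is *fixed*.
- For each remaining crosspoint, let $p_e$ be the power of two with $1/16<\mu_ep_e\le1/8$. Crosspoints with equal $p_e$ form a class, and there are at most $L$ classes. While some busy port has between $1$ and $k-1$ unfixed crosspoints in some class, declare these fixed too. The crosspoints that survive are *pooled*.

Each pair of a busy port and a class triggers the last step at most once. This gives the following property.

**Property 1.** There are at most $kM+200MkL=O(ML^2)$ fixed crosspoints. In each class, a busy port has either no pooled crosspoint or at least $k$.

Let $M_v^{\rm p}$ and $M_v^{\rm l}$ be the sums of $\mu_e$ over the pooled and the light crosspoints at port $v$. Put $\ell_v=(1+2\delta)M_v^{\rm l}+\delta$. The timetable reserves the following slots.

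| Use | Rate |
|---|---|
| Fixed crosspoint $e$, at both of its ports simultaneously | $(1+3\delta)\mu_e$ |
| Pool slots of a busy port $v$ | $(1+\delta)M_v^{\rm p}+\delta$ |
| Pool slots of a quiet port | $1/2$ |
| Light slots of port $v$ | $\ell_v+\delta$ |

These rates sum to at most $1-\delta$ at each port, so we may round each of them up to a multiple of $1/F$. Represent pool slots and light slots by edges to private extra vertices, and apply Lemma 3. Ties are broken by a fixed rule, so all ports compute the same timetable.

**Property 2.** A reservation of rate $x$ receives at least $xh-2L$ of any $h$ consecutive slots.

### C. The Scheduling Algorithm

*Light crosspoints.* Each arrival at a light crosspoint $e$ creates a *ticket*. In every slot a *spare* ticket is also created, independently, with probability $\delta\mu_e$. A regulator releases the tickets of $e$ in order and as early as possible, but at least $S$ slots apart. Released tickets join a single first-in-first-out list at the input.

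*Pooled crosspoints: the target.* Time is divided into superframes. Each consists of a *pause* of $P$ slots followed by a *working period* of $F$ slots. We measure $t$ from the start of the working period. Let $A_e(t)$ count the arrivals since then, and put $\xi_e(t)=A_e(t)-\mu_et$, with $\xi_e(t)=0$ for $t\le0$. Write

$$\langle\xi\rangle_h(t)=\frac1h\sum_{s=0}^{h-1}\xi(t-s).$$

Sums over $e\ni v$ below range over the pooled crosspoints at $v$. Define

$$R_v=\sum_{e\ni v}\sqrt{\mu_e},\qquad \pi_e^v=\begin{cases}\sqrt{\mu_e}/R_v& v\text{ busy},\\0& v\text{ quiet}.\end{cases}$$

For $e=(i,j)$, let $T_e\le4T$ be the least power of two that is at least $D+T(\pi_e^i+\pi_e^j)$. Set

$$z_e=\langle\xi_e\rangle_{T_e}-\langle\xi_e\rangle_T,\qquad Z_v=\sum_{e\ni v}z_e,\qquad \eta_e=\langle\xi_e\rangle_{T_e}-\pi_e^iZ_i-\pi_e^jZ_j .$$

The point of this definition is the cancellation, at a busy port $v$,

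$$\sum_{e\ni v}\eta_e=\sum_{e\ni v}\langle\xi_e\rangle_T-\sum_{e=vw}\pi_e^wZ_w, \tag{2}$$

where $w$ is the other port of $e$. Each $\eta_e$ follows the arrivals of $e$ closely, while the sum in (2) changes slowly.

Let $Q_e^0$ be the VOQ length at the end of the pause. Define a reserve and a surplus by

$$r_e=C_0\Big(\sqrt{L\mu_eT_e}+(\pi_e^i+\pi_e^j)\sqrt{LT}\Big),\qquad b_e=(Q_e^0-r_e-1)^+ .$$

The target for the number of cells sent by time $t$ is

$$X_e(t)=\mu_et+\min(\delta\mu_et,\,b_e)+\tilde\eta_e(t), \tag{3}$$

where $\tilde\eta_e$ interpolates linearly between the values $\tilde\eta_e(nD)=\eta_e((n-3)D)$.

*Pooled crosspoints: signalling.* Frame $n\ge0$ consists of slots $nD+1,\dots,(n+1)D$. During frame $n$, input $i$ sends $z_e(nD)$ over $e$, and output $j$ sends back $Z_j((n-1)D)$. The input therefore knows $X_e$ on each frame when that frame begins. Apart from a term determined by the plan, each message is a multiple of $1/F$ of absolute value at most $F^2$. It fits in $4L$ bits.

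For each superframe and each $e$, draw independent uniform values $U_e\in[0,1)$, $\varphi_e\in\{1,\dots,4p_e\}$ and $\beta_e\in\{0,1\}$ from the shared bits. A *turn* of $e$ is a block of $4p_e$ slots that begins at a slot congruent to $\varphi_e$ modulo $4p_e$. For $m\ge 1$, let $\tau_m$ be the first integer time at which $X_e+U_e\ge m$. The $m$th cell is assigned to the first turn that begins after $\tau_m$, provided that this turn ends by time $F$.

Each cell carries an input bit $\sigma$ and an output bit $\sigma'$. The first $4L$ cells whose turns lie inside a frame carry the messages of that frame, and all other cells carry zeros. The write job of a cell has quarter $1+(\sigma\oplus\beta_e)$ of its turn as its window. The read job has quarter $3+(\sigma'\oplus\beta_e)$. Each port decodes the other's bit by watching the buffer.

We call these the *planned* jobs. They are determined by the arrivals, the $b_e$ and the random draws, whether or not the ports manage to perform them.

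**Input Scheduling Algorithm**

1. In a slot of a fixed crosspoint, write one of its cells if there is one.
2. In a light slot, remove the first ticket from the list, if any. If its buffer is full, the ticket is *lost*. Otherwise write a cell of that crosspoint if there is one.
3. In a pool slot of a working period, perform the write job with the earliest deadline among those whose window is open and whose crosspoint is not halted.
4. *Halt* a pooled crosspoint until the next pause if any of the following occurs:
   - data needed for $X_e$ are missing;
   - two cells are assigned the same turn;
   - the VOQ is empty when an assigned turn begins;
   - a write misses its window;
   - a cell is still in the buffer when its turn ends.

**Output Scheduling Algorithm**

1. In a slot of a fixed crosspoint, read its buffer.
2. In a light slot, read the light buffer that has been full for longest.
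3. On seeing a write at a pooled crosspoint, accept its read job, provided that all messages of the completed frames have arrived. In a pool slot, perform the accepted job with the earliest deadline among those whose window is open. A cell whose job is refused or missed stays in its buffer until the pause.
4. In the pool slots of a pause, empty the pooled buffers.

A pause contains at least $\delta P-2L\ge S/c$ pool slots, so step 4 always finishes. The halting rule gives the following property, by induction on time.

**Property 3.** On each pooled crosspoint, the jobs performed are an initial segment of the planned jobs, and each is performed in its planned window. Hence every decoded bit is correct, and a port only ever schedules a subset of its planned jobs.

### D. Example

Take uniform traffic near full load. For $N$ below about $k$, all crosspoints are fixed, and each holds $O(1/\delta)$ cells. For $N$ above about $S/c$, all are light. Successive writes to one buffer are then far apart, so an output's queue fits in its column of buffers.

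Between these sizes, all crosspoints are pooled. Here $\pi_e^v=1/N$ and $T_e$ is of order $D+T/N$. Each VOQ holds $O(r_e)=O(L^2/(\delta N))$ cells, so each port holds $O(L^2/\delta)$. Separate reservations for all crosspoints, as in Birkhoff–von Neumann scheduling [20], would give a bound of order $N/\delta$ per port.

### E. Discussion

Write and read windows with deadlines were used for agreed rates in [6], [7]. Here the rates vary with the traffic and are communicated through the windows themselves. A second cell per crosspoint is not needed, because each busy port averages over at least $k$ random phases.

TACIT shows what the architecture permits and is not a practical design. Its constants are large, and its computation per port is not constant. The delay bound is an average over all cells, not a bound for each flow.

## IV. System Delay

A *run* applies the algorithm with a fitting plan. It starts at time $0$ with empty buffers, no tickets, and arbitrary VOQ lengths $q_e$. Below, $C'$ denotes constants that may depend on $N$, $\lambda$ and the plan, but not on $q$.

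**Definition 3.** Crosspoint $e$ has *level* $B$ if

$$Q_e(t)\le Y_e(t)+(q_e-\Gamma_e(t))^+$$

for nonnegative random variables with the following properties:

- $\sum_{t\le n}EY_e(t)\le Bn+C'$ for all $n$;
- the $Y_e(t)$ are uniformly integrable over all $t$ and $q$;
- $\Pr(\Gamma_e(t)<t/C'-1)\le C'e^{-t/C'}$ for all $t$.

The term $\Gamma_e$ describes how an initial backlog drains.

### A. Pooled Crosspoints

**Lemma 4.** Fix a port $v$ and a superframe, and condition on the past before it. With probability at least $1-F^{-15}$, the following hold for every pooled $e$ at $v$ and all $1\le t\le F$:

(a) $0.98\mu_e\le X_e(t)-X_e(t-1)\le1.02\mu_e$;

(b) if $v$ is busy, these increments sum to at most $(1+\delta)M_v^{\rm p}+\delta$;

(c) $|X_e(t)-\min(\delta\mu_et,b_e)-A_e(t)|\le r_e$;

(d) the number of arrivals at $e$ in the pause lies between $\mu_eP/2$ and $2\mu_eP$.

*Proof.* See Appendix A. ∎

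**Lemma 5.** Condition also on arrivals for which (a) and (b) hold at $v$. With probability at least $1-F^{-15}$, every interval of the working period contains at least as many pool slots of $v$ as planned windows of $v$.

*Proof.* See Appendix B. ∎

**Lemma 6.** A pooled crosspoint $e$ has level $O(r_e)$, and $\sum_er_e=O(ML^2/\delta)$.

*Proof.* Call a port *good* in a superframe if the conclusions of Lemmas 4 and 5 hold there. Say that $e=(i,j)$ *succeeds* if $j$ and all inputs joined to $j$ by pooled crosspoints are good. Given the past, $e$ fails with probability at most $2(S/c+1)F^{-15}\le F^{-10}$.

Suppose that $e$ succeeds. We claim that no pooled crosspoint at $j$ halts. Consider the first time at which one would halt, or at which $j$ would refuse a job.

- No job at a good port misses its window, by Lemma 5 and Property 3.
- By (a), consecutive $\tau_m$ are more than $4p_e$ apart, so cells have distinct turns.
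- By (a), a full frame contains the turns of at least $0.98\mu_e(D-8p_e)-1\ge4L$ cells. So all earlier messages have arrived.
- By (d), $Q_e^0\ge\mu_eP/2\ge r_e+1$. By (c), $m\le X_e(\tau_m)+1\le A_e(\tau_m)+Q_e^0$. So the VOQ is not empty.

These statements hold for every pooled crosspoint at $j$, which proves the claim. By time $t$, every cell with $\tau_m\le t-8p_e$ has therefore left, and there are at least $X_e(t)-3$ such cells. With (c) this gives

$$Q_e(t)\le(b_e-\delta\mu_et)^++2r_e+4. \tag{4}$$

Let $y_n$ be the excess of $Q_e$ over $\lceil\mu_eP\rceil$ after $n$ superframes, or zero if there is no excess. If the next superframe succeeds, then $b_e\le y_n+3\mu_eP$. During it, $Q_e\le y_n+h(t)$, where

$$h(t)=\begin{cases}4\mu_eP&\text{in the pause},\\(3\mu_eP-\delta\mu_et)^++2r_e+4&\text{in the working period}.\end{cases}$$

Since $P^2/(\delta F)=\delta$, the average of $h$ over a superframe is $O(r_e)$. At $t=F$, (4) gives $y_{n+1}\le(y_n-2)^+$. If instead the superframe fails, $Q_e\le y_n+2F$ throughout it.

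Couple the failure indicators below i.i.d. Bernoulli$(F^{-10})$ variables $\chi_n$, and put $\zeta_n=(2F+2)\chi_n-1$. Then $y_{n+1}\le(y_n+\zeta_n-1)^+$, and hence

$$y_n\le(q_e-n)^++y_n',\qquad y_n'=\max_{0\le s\le n}\sum_{l=s}^{n-1}\zeta_l .$$

By Lemma 2, every $y_n'$ is stochastically dominated by one variable of mean at most $1$. So we may take $Y_e=h+y_n'+2F\chi_n$ and $\Gamma_e=n$.

Finally, $T_e\le2D+2T(\pi_e^i+\pi_e^j)$ and $\sqrt{L\mu_eD}\le\mu_eD$. Also $\sum_e(\pi_e^i+\pi_e^j)\le200M$, since the weights at a busy port sum to at most one. Cauchy–Schwarz gives

$$\sum_er_e=O\big(MD+M\sqrt{LT}\big)=O(ML^2/\delta).\qquad∎$$

### B. Fixed and Light Crosspoints

**Lemma 7.** A fixed crosspoint has level $O(1/\delta)$.

*Proof.* Let $A_e(s,t]$ count the arrivals in slots $s+1,\dots,t$ of the run. By Property 2,

$$Q_e(t)\le(q_e-\delta\mu_et)^++2L+\max_{0\le s\le t}\big(A_e(s,t]-(1+2\delta)\mu_e(t-s)\big).$$

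The increments of this random walk have mean at most $-\delta\mu_e$ and variance at most $2\mu_e$. Apply Lemma 2. ∎

**Lemma 8.** A light crosspoint $e$ has level $O(S\mu_e)$.

*Proof.* See Appendix C. ∎

The factor $\mu_e$ in Lemma 8 is essential, because a port can have arbitrarily many light crosspoints.

### C. Delay with a Fitting Plan

**Theorem 1.** In a run with a fitting plan, the crosspoints have levels whose sum is $O(ML^2/\delta)$. In particular, the mean delay of a run started from the empty switch is $O(\delta^{-1}\log^2(1/\delta))$.

*Proof.* Add the bounds of Lemmas 6–8, using Property 1 to count the fixed crosspoints. For the second statement, note that $M\le2\Lambda$. ∎

## V. Unknown Arrival Rates

The ports can find a plan through the buffers. Let epoch $n$ consist of the slots in $(t_n,t_{n+1}]$, where $t_n=2^{2^n}$. Each epoch has three stages, which are cut off when the epoch ends. An action that is impossible is skipped.

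1. For $\lceil\log^3t_n\rceil$ slots, the inputs idle and the outputs empty the buffers.
2. The ports flood the empirical rates $\hat\lambda_e$ of the first $t_n$ slots. There are $2N$ rounds. In each round the $N^2$ crosspoints are used one after another, and each carries in both directions a table of the rows of $\hat\lambda$ known so far. One cell carries one bit each way in four slots: it is written in slot 1 or 2 and read in slot 3 or 4.
3. Each port selects a plan for its connected component of the support of $\hat\lambda$, and starts a run.

To select a plan, fix an enumeration of all plans. A port takes the first plan that has the same support as $\hat\lambda$ on the component and satisfies

$$|\hat\lambda_e-\mu_e|<\delta^{12}\mu_e\ \text{ on that support},\qquad \delta>\delta_0(1-\hat\rho)/50 . \tag{5}$$

Here $\hat\rho$ is the empirical load of the component. The port idles if $\hat\rho\geq1$ or if its tables are unusable.

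This completes the definition of TACIT. It is message-free and does not depend on $\lambda$.

**Theorem 2.** There is an absolute constant $C$ such that, for every $N$ and every i.i.d. Bernoulli traffic matrix of load $\rho<1$, TACIT with one-cell buffers and no speedup satisfies

$$\bar d\le\frac{C}{1-\rho}\log^2\frac2{1-\rho}.$$

In particular, it achieves 100% throughput. For uniform traffic with $N\ge2$, every scheduler has $\bar d\ge\rho/(4(1-\rho))$.

*Proof.* The lower bound follows from (1). For the upper bound we treat each component of the support of $\lambda$ separately. Its load is at most $\rho$, and the claimed bound increases with $\rho$. So assume that the support is connected.

*The selected plan.* Some plan satisfies (5) with $\lambda,\rho$ in place of $\hat\lambda,\hat\rho$. Indeed, take $\delta$ between $\delta_0(1-\rho)/32$ and $\delta_0(1-\rho)/16$, and take $\mu$ close to $\lambda$. Only finitely many plans precede this one in the enumeration. So if $\hat\lambda$ is close enough to $\lambda$, the selected plan lies in a fixed finite set $\mathcal P$ of plans that fit $\lambda$ and have $\delta\ge\delta_0(1-\rho)/50$.

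Call a sequence of events *negligible* if their probabilities are $o(t_n^{-a})$ for every $a$. Stage 2 needs $O(N^3\log t_n)$ cells at each crosspoint of positive rate, and stage 1 supplies them outside a negligible event. Hence, outside a negligible event, all ports start the run of epoch $n$ with empty buffers and the same plan from $\mathcal P$. The total backlog summed over epoch $n$ is at most $Nt_n^4$, so negligible events do not affect $\bar d$. Since $\mathcal P$ is finite, one constant $C'$ serves for all its plans.

*The inherited backlog.* Let $g_n$ be the length of stages 1 and 2, so $g_n=O(\log^3t_n+N^5\log t_n)$. Run $n-1$ starts with at most $2Nt_{n-1}$ cells and lasts about $t_{n-1}^2$ slots. Outside a negligible event, $\Gamma_e\ge q_e$ for all $e$ at its end. The total backlog during stages 1 and 2 of epoch $n$ is then at most

$$q^{(n)}=Y^{(n)}+Ng_n,$$

where the variables $Y^{(n)}$ are uniformly integrable by Definition 3.

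Consider a horizon $H>t_n$, and put $H_n=\min(H,t_{n+1})$. By Definition 3, stages 1 and 2 and the terms $(q_e-\Gamma_e)^+$ of run $n$ contribute at most

$$g_nEq^{(n)}+E\big[q^{(n)}\min\big(H_n,\,C'(q^{(n)}+1)\big)\big]$$

to the expected backlog summed up to time $H$. This is $o(H_n)$ as $n\to\infty$. To see this, split according to whether $Y^{(n)}\le t_n^{1/4}$, and use uniform integrability when it is larger.

Since $t_n$ grows doubly exponentially, these contributions and the additive constants $C'$ total $o(H)$ over all epochs up to $H$. By Theorem 1, the terms $Y_e$ contribute $O(\Lambda HL^2/\delta)$, with $\delta\ge\delta_0(1-\rho)/50$. Dividing by $\Lambda H$ proves the theorem. ∎

## VI. Conclusion

Under i.i.d. Bernoulli traffic, one cell per crosspoint and implicit signalling give the worst-case mean delay of output queueing, up to a factor $O(\log^2(2/(1-\rho)))$ and uniformly in the switch size. We have not determined whether this factor can be removed. The bound is a long-run one, and the time needed to learn a plan depends on $N$ and on the rates. Our result concerns TACIT, and it does not decide the conjecture of [8] about DISQUO.

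## Appendix

### A. Proof of Lemma 4

Let $a_e(s)$ be the arrival indicator. The quantities estimated in (a)–(c) have the form $\sum c_{e,s}(a_e(s)-\mu_e)$. Suppose that $|c_{e,s}|\le b$ and $\sum c_{e,s}^2\mu_e\le V$.

Each such form involves at most $8T$ slots and the crosspoints of at most $S/c+2$ ports. Replacing $\mu_e$ by $\lambda_e$ therefore changes it by at most $8Tb(S/c+2)/F\le b$. Group the terms by input and slot, and apply Lemma 1. The form is $O(\sqrt{VL}+bL)$, except with probability $F^{-20}$. We use $O(FS/c)$ forms, so a union bound suffices. Write $\Delta$ for a one-slot increment.

*(a)* The form $\Delta\langle\xi_e\rangle_{T_e}$ has $V\le\mu_e/D$ and $b\le1/D$. At a busy port $w$ we have $T_{e'}\ge T\pi_{e'}^w$ for each $e'\ni w$. So $\Delta Z_w$ has $b\le1/D$ and

$$V\le\sum_{e'\ni w}\Big(\frac{\mu_{e'}}{T_{e'}}+\frac{\mu_{e'}}T\Big)\le\frac{2R_w^2}T .$$

Consequently

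$$\pi_e^w\Delta Z_w\ \text{ has }\ V\le2\mu_e/T,\quad b\le1/D. \tag{6}$$

Hence $|\Delta\eta_e|=O(\sqrt{L\mu_e/D}+L/D)$. This is at most $\mu_e/100$, because $\mu_eD\ge cC_0L$. An increment of $\tilde\eta_e$ is an average of increments of $\eta_e$, so (a) follows from (3).

*(b)* Take increments in (2). The first sum has $V\le1/T$ and $b\le1/T$. In the second sum, different $w$ involve disjoint sets of crosspoints. By (6), it has $V\le\sum_e2\mu_e/T\le2/T$ and $b\le1/D$. Therefore

$$\Big|\sum_{e\ni v}\Delta\eta_e\Big|=O\big(\sqrt{L/T}+L/D\big)\le\delta .$$

*(c)* The value $\tilde\eta_e(t)$ is a convex combination of two values $\eta_e(t')$ with $t-4D\le t'\le t$. The form $\langle\xi_e\rangle_{T_e}(t')-\xi_e(t)$ has $V\le5\mu_eT_e$ and $b\le1$. The form $Z_w(t')$ has $V\le4T$ and $b\le1$. Since $L\le\mu_eT_e$ and $L\le T$, we get $|\tilde\eta_e(t)-\xi_e(t)|\le r_e$.

*(d)* This follows directly from Lemma 1, because $\mu_eP\ge cP/S$ is much larger than $L$. ∎

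### B. Proof of Lemma 5

Fix $I=\{s+1,\dots,t\}$. Only crosspoints with $p_e\le|I|$ can have a window inside $I$. Let $n$ be their number at $v$, and assume $n>0$. Then $|I|\ge k/16$.

Suppose first that $v$ is quiet. By (a), the windows of one crosspoint are disjoint. So $I$ contains at most $\sum_e|I|/p_e\le0.16|I|$ windows, which is at most $|I|/2-2L$.

Now suppose that $v$ is busy, so that $n\ge k$ by Property 1. Extend each $X_e$ with slope $\mu_e$ outside $[0,F]$, and allow all integers $m$, giving the new cells zero bits. This only adds jobs, and (a) and (b) remain true.

Fix one of the $n$ crosspoints, and drop the subscript $e$. The window of cell $m$ at $v$ starts at $\tau_m+\omega_m$, where $1\le\omega_m\le7p$. Given $U$, the offset of the turn from $\tau_m$ is uniform. The bit of the cell does not depend on $\beta$, so the masked bit is uniform given $U$ and $\varphi$. Thus, given $U$, every $\omega_m$ has one fixed law, that of some variable $\omega$.

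For integers $s'\le t'$, the expected number of $m$ with $s'<\tau_m\le t'$ is $X(t')-X(s')$. The expected number of windows inside $I$ is therefore

$$\begin{aligned}E\big[X(t-p+1-\omega)-X(s-\omega)\big]&\le X(t)-X(s)-0.98\mu(p-1)+0.04\mu\cdot7p\\&\le X(t)-X(s)-\mu p/2\\&\le X(t)-X(s)-1/32 .\end{aligned}$$

The actual number lies between the number of $\tau_m$ in $(s,t-8p]$ and the number in $(s-7p,t]$. By (a), it is confined to an interval of length $5$.

These counts are independent across crosspoints, since the draws $(U_e,\varphi_e,\beta_e)$ are. By Hoeffding's inequality, their sum exceeds its mean by $n/64$ with probability at most $e^{-n/51200}\le F^{-20}$. Otherwise, by (b), the sum is at most

$$\big((1+\delta)M_v^{\rm p}+\delta\big)|I|-n/64 .$$

Since $n/64\ge2L$, Property 2 supplies enough pool slots. A union bound over at most $F^2$ intervals finishes the proof. ∎

### C. Proof of Lemma 8

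All crosspoints in this appendix are light. Let $G_e(s,t]$ count the tickets of $e$ created in slots $s+1,\dots,t$, and let $G_v$ be the sum of these counts at port $v$. The ticket rate is $\nu_e=\lambda_e+\delta\mu_e$. We have

$$\alpha_e:=\nu_eS\le2c,\qquad \sum_{e\ni v}\nu_e\le\ell_v-\delta,\qquad \delta\le\ell_v\le1 .$$

**1) The regulator.** Let $W_e(s)$ be the number of tickets in the regulator at the end of slot $s$. Call a maximal sequence of releases exactly $S$ apart a *train*. The first ticket of a train is released in the slot in which it is created. If $W_e(s)>0$ and the current train has had $h$ releases, then it began after time $s-hS$. Hence

$$W_e(s)\le\hat W_e(s):=\max_{h\ge1}\big(G_e(s-hS,s]-h\big)^+ .$$

For an integer $w\ge1$,

$$\Pr(\hat W_e\ge w)\le\sum_{h\ge1}\frac{(\alpha_eh)^{h+w}}{(h+w)!}\le2(3\alpha_e)^{w+1}.$$

It follows that

$$E\exp(\hat W_e)\le1+100\alpha_e^2 . \tag{7}$$

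**2) Irregular ports.** A *scale* is a power of two $m\ge m_0:=S/\delta$. Put $x_m=\delta m/50$. Let $\hat W_e^m$ be $\hat W_e$ with the maximum restricted to $h\le m/(2S)$. Fix a time $t$. Port $v$ is *irregular at scale $m$* if either of the following holds:

(i) $G_e(t-m,t]>m/(4S)$ for some $e$ at $v$;

(ii) $G_v(s,s']+\sum_{e\ni v}\hat W_e^m(s)>\ell_v(s'-s+x_m)$ for some $t-m/2\le s<s'\le t$.

Let $\mathcal B_m(j,t)$ be the event that output $j$, or some input that created a ticket for $j$ in $(t-m,t]$, is irregular at scale $m$. This event is increasing in the tickets, and it depends only on those created in $(t-m,t]$.

**Lemma 9.** Conditional on the presence of at most two specified tickets, $\Pr(\mathcal B_m(j,t))\le m^{-18}$.

*Proof.* We first show that a port is irregular with probability at most $m^{-20}$, given at most three specified tickets. The conditioned ticket process is dominated by the unconditioned one with three tickets added.

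Event (i) then requires $n=m/(4S)-2\ge m/(5S)$ unconditioned tickets at one crosspoint. This has probability at most

$$\sum_{e\ni v}(15\alpha_e)^n\le30S\,2^{-m/(5S)} .$$

For (ii), write $\ell=\ell_v$. The three added tickets contribute at most $\ell x_m/3$. The Chernoff bound with parameter $\delta/(2\ell)$ gives

$$\Pr\big(G_v(s,s']>\ell(s'-s+x_m/3)\big)\le e^{-\delta x_m/6}.$$

By (7) and negative association, $E\exp(\sum_e\hat W_e^m)\le e^{200c\ell S}\le e^{\ell x_m/6}$. So this sum exceeds $\ell x_m/3$ with probability at most $e^{-\delta x_m/6}$. Thus (ii) has probability at most $2m^2e^{-\delta^2m/300}$.

Both $m/S$ and $\delta^2m$ are at least $C_0Lm/m_0\ge C_0\log_2m$. So (i) and (ii) together have probability at most $m^{-20}$.

Now take a union bound over $j$, the inputs of the specified tickets, and the inputs of all other possible tickets for $j$ in $(t-m,t]$. For each of the latter, condition on that ticket as the third one. Their expected number is at most $m$. The total is at most $(m+3)m^{-20}\le m^{-18}$. ∎

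**3) Regular ports have short delays.** Call a ticket *pending* if it is in a regulator or on a list, or if the cell written for it is still in its buffer.

**Lemma 10.** Suppose that $\mathcal B_{m'}(j,t)$ fails for all scales $m'\ge m$. Then every ticket for $j$ that is pending at time $t$ was created after $t-m$. If it has been released, it was released after $t-\delta m/2$.

*Proof.* For $s\le t$, let $m(s)$ be the least scale that is at least $m$ and satisfies $s\ge t-m(s)/2$. Then $x_{m(s)}\le x_m+\delta(t-s)/10$.

*Releases.* Let $v$ be regular at all scales from $m(s)$ upward. If $h>m(s)/(2S)$, then $(s-hS,s]\subset(t-m'',t]$ for a scale $m''$ with $2hS\le m''<4hS$. By (i), this interval contains fewer than $h$ tickets of any one crosspoint at $v$. So $W_e(s)\le\hat W_e^{m(s)}(s)$. By (ii), for $s<s'\le t$, the number of releases at $v$ in $(s,s']$ is at most

$$\ell_v\big(s'-s+x_m+\delta(t-s)/10\big). \tag{8}$$

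*Creation times.* A ticket for $j$ released at time $r\le t$ was created after $t-m(r)$. Otherwise its train began at a time $u\le t-m(r)$, so that $r-u\ge(t-u)/2$. More than $(t-u)/(2S)$ tickets of its crosspoint were then created in $[u,t]$. This makes $j$ irregular by (i), at the scale lying in $(t-u,2(t-u)]$, a contradiction. The same argument with $r=t$ covers tickets still in a regulator.

It follows that the input of this ticket is regular at all scales from $m(r)$ upward. So (8) holds at that input for all $s\le r$.

*The input list.* Put $y=x_m+2L/\delta\le\delta m/25$. Suppose that a ticket for $j$, released at $r$, is still on the list at time $u\le t$. Let $s<r$ be the last earlier time at which the list was empty. Every light slot in $(s,u]$ removed a ticket released in $(s,r]$. With $\ell$ the value at this input, Property 2 and (8) give

$$(\ell+\delta)(u-s)-2L\le\ell\big(r-s+x_m+\delta(t-s)/10\big).$$

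Since $\delta\le\ell\le1$, this yields

$$u-r\le y+\delta(t-u)/10 . \tag{9}$$

*The output.* Suppose that a cell written at time $w$ is still in its buffer at time $t$. Let $s<w$ be the last earlier time at which all light buffers of column $j$ were empty. Every light slot of $j$ in $(s,t]$ read a cell written in $(s,w]$. By (9), the tickets of these cells were released in $(s_0,w]$, for an integer $s_0\ge s-a$, where $a=y+1+\delta(t-s)/10$. With $\ell=\ell_j$, (8) gives

$$(\ell+\delta)(t-s)-2L\le\ell\big(w-s+a+x_m+\delta(t-s+a)/10\big).$$

Hence $t-w\le3y$.

Together with (9), this shows that every released pending ticket has $t-r\le5y<\delta m/2$. For such a ticket $m(r)=m$, which gives the claim about creation times. ∎

Only finitely many tickets exist at time $t$, so only finitely many of the events $\mathcal B_m(j,t)$ occur. Let $\Psi_e(t)$ count the pending tickets of $e=(i,j)$. Apply Lemma 10 at scale $m_0$ if none of these events occurs, and otherwise at twice the largest scale at which one does. This gives

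$$\Psi_e(t)\le\hat W_e(t-S)+G_e(t-S,t]+\sum_m\mathbf 1_{\mathcal B_m(j,t)}\,G_e(t-2m,t]. \tag{10}$$

Extend the ticket process to all integer times. This only increases the right side of (10) and makes it stationary, and (7) and Lemma 9 still apply. Its mean is then $O(S\mu_e)$.

**4) Lost tickets.** Suppose that a ticket of $e$ is lost in slot $t+1$. The cell that blocks it belongs to a ticket released no later than $t+1-S$. Since $\delta m_0/2=S/2$, Lemma 10 shows that some $\mathcal B_m(j,t)$ occurs. For the largest such $m$, Lemma 10 shows that both tickets were created in $(t-2m,t+1]$.

The indicator of a loss in slot $t+1$ is therefore at most $\sum_mg_m(t+1)$, where

$$g_m(t+1)=\mathbf 1\big\{\mathcal B_m(j,t)\text{ occurs and }G_e(t-2m,t+1]\ge2\big\}.$$

We evaluate $g_m$ on the extended process, which only increases it. Summing Lemma 9 over pairs of tickets gives

$$Eg_m\le\mu_e^2m^{-15}. \tag{11}$$

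Let $O_e(t)$ be the VOQ length minus the number of tickets of $e$ in the regulator and on the list. Then $Q_e\le\Psi_e+O_e^+$ and $O_e(0)=q_e$. A spare ticket lowers $O_e$ by one, and a lost ticket raises it by one. The only other change occurs when a ticket meets an empty VOQ, and after that $O_e\le0$.

Let $\Gamma_e(t)$ count the spare tickets of $e$ created in odd slots of $(0,t]$. This binomial variable meets the tail condition of Definition 3. We have $O_e(t)^+\le(q_e-\Gamma_e(t))^++\Phi(t)$, where

$$\Phi(t)=\max_{0\le s\le t}\big(\text{losses in }(s,t]-\text{spare tickets in even slots of }(s,t]\big).$$

It remains to bound $\Phi$. For each scale $m$, cut time into blocks $(4mb,4m(b+1)]$. Let $H_b$ be the sum of $g_m$ over block $b$. Let $J_b$ indicate a spare ticket of $e$ in slot $4mb+m$. These slots are even, and they are distinct for distinct pairs $(m,b)$. For fixed $m$, the pairs $(H_b,J_b)$ are i.i.d. along the even values of $b$, and also along the odd values.

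Fix $m$ and a parity, and consider the blocks of that parity that meet $(s,t]$. All but at most two lie inside $(s,t]$. So their net contribution to $\Phi$ is at most $\sum H_b-\sum J_b+2$, and it is nonpositive if $\sum H_b=0$. It is thus at most $(\sum_b(3H_b-J_b))^+$.

Hence $\Phi(t)$ is at most a sum, over scales and parities, of suprema of random walks with steps $\zeta=3H_b-J_b\ge-1$. The law of each supremum does not depend on $t$. Since $H_b\le4m$, (11) gives

$$E\zeta\le-\delta\mu_e/2,\qquad E[\zeta(\zeta+1)]\le12EH_b^2\le192\,\mu_e^2m^{-13}.$$

By Lemma 2, each supremum has mean at most $192\,\mu_em^{-13}/\delta$. These means sum to at most $\mu_e$.

Take $Y_e=\Psi_e+\Phi$. It is bounded by a sum of variables whose laws depend on neither $t$ nor $q$, and whose means total $O(S\mu_e)$. So it is uniformly integrable, and $e$ has level $O(S\mu_e)$. ∎
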